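# On Higher-Order GNNs, Datalog Rules with Inequalities, and Exact Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are increasingly used to learn rules from data, and a standard way to reach complex rules is to run a GNN on $k$-tuples of constants. The *order* $k$ needed to count the matches of a pattern is known. A rule, however, only asks whether a match exists, and the order needed for this is far less understood. We study rules whose variables must take distinct values. First, we show that for every such rule without self-joins, the necessary order is within a constant factor of the vertex cover number of the body, and that monotonic max-sum GNNs attain this bound. Second, we show that the *exact matching* problem has Weisfeiler–Leman dimension $\Omega(\log n)$. Thus, unlike maximum matching, it is not definable in fixed-point logic with counting. Third, we determine exactly which subgraph-closed classes of patterns can be detected at bounded order. There are three obstructions for arbitrary GNNs, whereas for monotonic GNNs large matchings are already an obstruction. Hence nonnegative weights can raise the order of a rule from a constant to an arbitrarily large number.

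## 1 Introduction

A model can learn a rule only if it can express that rule, so much work has gone into comparing GNNs with logical languages. Barceló et al. (2020) related GNNs to graded modal logic. Tena Cucala et al. (2023) proved that each *monotonic max-sum* GNN is equivalent to a Datalog program with tree-shaped rules, in which inequalities occur only between sibling variables. Wałęga and Cuenca Grau (2026) characterised monotonic GNNs by existential-positive graded modal logic.

Many natural rules need more inequalities. In particular, a rule that looks for a subgraph must keep *all* of its variables apart. Such rules become expressible once the input is encoded as a graph of $k$-tuples (Morris et al. 2019). This encoding has $n^k$ vertices, so one would like to know the least order $k$ that suffices for a given rule. One would also like to know whether the order grows when weights must be nonnegative, which is the restriction that enables rule extraction.

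The power of order-$k$ GNNs is bounded by the $(k-1)$-dimensional Weisfeiler–Leman (WL) algorithm (see Grohe 2021). Arvind et al. (2020) asked which patterns this algorithm can *count* and which it can *detect*, and they answered both questions in dimension one. Counting has since been settled: the dimension needed is the largest treewidth of a homomorphic image of the pattern (Neuen 2024; Lanzinger and Barceló 2024), which is linear in the vertex cover number (Curticapean, Dell, and Marx 2017). These lower bounds do not transfer to detection. Matchings have large vertex covers, yet Anderson, Dawar, and Holm (2015) showed that the size of a maximum matching is definable in fixed-point logic with counting (FPC), and so a fixed dimension detects them all.

In this paper we show how narrow this exception is.

In Section 3 we fix the encoding and observe that a rule with distinct variables and vertex cover number $\tau$ is expressed by a monotonic max-sum GNN of order $\tau+1$.

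In Section 4 we present our main construction: two datasets that are indistinguishable up to linear order, of which only one has a matching that uses every predicate. It follows that, for *every* rule with distinct variables and no self-joins, the bound $\tau+1$ is optimal up to a constant factor, even for GNNs with arbitrary weights, functions, and depth.

The construction also applies to exact matching (Papadimitriou and Yannakakis 1982), which asks for a perfect matching with a prescribed number of red edges. This problem is solvable in randomised polynomial time (Mulmuley, Vazirani, and Vazirani 1987). We prove that it is not definable in FPC, even on bipartite graphs of bounded degree. We build on the method of Cai, Fürer, and Immerman (1992), working over $\mathbb Z_3$ in the style of Atserias, Bulatov, and Dawar (2009). The closest earlier construction we know is by Dawar and Wilsenach (2020), whose indistinguishable graphs differ in their *number* of perfect matchings.

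Finally, in Section 5 we turn to uncoloured graphs and classify all subgraph-closed classes of patterns, both for arbitrary and for monotonic GNNs. The two boundaries differ from each other. Both also differ from the boundary for randomised polynomial time established by Jansen and Marx (2015).

Complete proofs are given in Appendices A–C.

## 2 Preliminaries

**Datasets and rules.** A *dataset* is a nonempty finite structure over unary and binary predicates. We call its elements *constants* and its tuples *facts*. A *pattern rule* has the form
$$B_1\wedge\dots\wedge B_p\wedge\bigwedge_{1\le i<j\le n}y_i\not\approx y_j\ \to\ \mathit{Ans},$$
where the $B_i$ are constant-free atoms over $y_1,\dots,y_n$. The rule *fires* on $D$ if some injective substitution maps each $B_i$ to a fact of $D$. It is *self-join-free* if no binary predicate occurs in it twice.

The *shape* of a rule $r$ is the graph on its variables in which two distinct variables are adjacent if they share an atom. We write $\tau(r)$ for the least size of a vertex cover of the shape. The shape always has a matching with at least $\tau(r)/2$ edges.

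A *graph* is a dataset with one symmetric irreflexive predicate. We identify a graph $H$ with the pattern rule that has one atom per edge, and we evaluate this rule on graphs only. It fires on $G$ exactly when $G$ has a subgraph, not necessarily induced, that is isomorphic to $H$.

**Graph neural networks.** A GNN acts on a graph with coloured directed edges and a feature vector at each vertex. Layer $\ell$ computes
$$\mathbf v_\ell=\sigma\Big(\mathbf A_\ell\mathbf v_{\ell-1}+\sum_c\mathbf B^c_\ell\,\mathrm{agg}_\ell\{\!\{\mathbf u_{\ell-1}\mid u\text{ is a }c\text{-successor of }v\}\!\}+\mathbf b_\ell\Big),$$
where the activation $\sigma$ and the aggregation $\mathrm{agg}_\ell$ are arbitrary functions applied componentwise. The GNN *accepts* if a classification function maps the first component of the final vector of some vertex to $1$.

The function $\text{max-}n\text{-sum}$ adds the $n$ largest members of a multiset, or all of them if there are fewer. Following Tena Cucala et al. (2023), a GNN is *monotonic max-sum*, or just *monotonic*, if:

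- all matrices are nonnegative;
- each aggregation is $\text{max-}n\text{-sum}$ for some $n\le\infty$;
- $\sigma$ is nondecreasing with range $\mathbb R_{\ge0}$; and
- classification is by a threshold.

**Counting logic.** The logic $C^k$ is first-order logic with $k$ variables and quantifiers $\exists^{\ge n}$. A formula is *positive* if it is built from atoms and inequalities using $\wedge$, $\vee$, and $\exists^{\ge n}$.

We write $D\preceq_kD'$ if there is a nonempty family $\mathcal W$ of injective fact-preserving partial maps from $D$ to $D'$, each defined on at most $k$ constants, such that

- $\mathcal W$ is closed under restriction, and
- for each $p\in\mathcal W$ with $|p|<k$, some injection $f:D\to D'$ satisfies $p\cup\{a\mapsto f(a)\}\in\mathcal W$ for all $a$.

We write $D\equiv_kD'$ if the maps in $\mathcal W$ can be chosen to be partial isomorphisms and the maps $f$ to be bijections.

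It is known that $D\equiv_kD'$ holds exactly when $D$ and $D'$ satisfy the same $C^k$ sentences (Hella 1996). For $k\ge2$ this is indistinguishability by $(k-1)$-dimensional WL (Cai, Fürer, and Immerman 1992). Every FPC-definable property or numerical parameter is invariant under $\equiv_k$ for some $k$ (Otto 1997).

## 3 Expressing Rules by Higher-Order GNNs

We keep the encoding separate from the network, as advocated by Tena Cucala et al. (2023).

**Definition 1.** The *order-$k$ encoding* of a dataset has one vertex for each $k$-tuple $\bar a$ of constants. Its features are the truth values at $\bar a$ of all atoms, equalities, and inequalities over $x_1,\dots,x_k$. For $1\le i\le k$, the $i$-successors of $\bar a$ are all tuples that agree with $\bar a$ outside position $i$.

A GNN *of order $k$* is applied to this encoding. It *expresses* a rule if it accepts exactly the datasets on which the rule fires. We write $\mathrm{ord}(r)$ for the least order of a GNN expressing $r$, and $\mathrm{mord}(r)$ for the least order of a monotonic one.

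The next two lemmas adapt standard arguments; the second follows Barceló et al. (2020).

**Lemma 1.** *If $D\equiv_kD'$, then each GNN of order $k$ accepts both datasets or neither. If $D\preceq_kD'$, then each monotonic GNN of order $k$ that accepts $D$ also accepts $D'$.*

**Lemma 2.** *There is an activation function $\sigma_0$ such that each $C^k$ sentence is computed by a GNN of order $k$ with activation $\sigma_0$ and max-sum aggregation. For positive sentences the GNN is monotonic.*

**Theorem 1.** *Each pattern rule $r$ satisfies $\mathrm{mord}(r)\le\tau(r)+1$.*

Intuitively, once the variables of a vertex cover have been placed, each remaining variable has a list of admissible constants. By Hall's theorem, these lists have distinct representatives exactly when all their unions are large enough, and one further variable can check this.

## 4 Lower Bounds for Arbitrary GNNs

In Section 4.1 we construct the two indistinguishable datasets. In Section 4.2 we deduce that Theorem 1 is optimal, and in Section 4.3 we treat exact matching.

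### 4.1 Hiding a Rainbow Matching

A *rainbow matching* in a dataset over binary predicates consists of one fact per predicate, no two of which share a constant.

**Theorem 2.** *For each $t=117\cdot2^i$ with $i\ge0$, there are datasets $D_0$ and $D_1$ with $2t$ constants and $t$ binary predicates such that*

1. *$D_0$ has a rainbow matching and $D_1$ has none;*
2. *$D_0\equiv_kD_1$ for $k=\lfloor t/780\rfloor$; and*
3. *both datasets are bipartite with all facts directed from left to right, each constant occurs in at most 15 facts, and each predicate has the same number of facts, at most 27, in both.*

To describe the datasets, fix a cubic bipartite expander $\Lambda$ with $m=6\cdot2^i$ vertices. By König's theorem we can label its edges by $\mathbb Z_3$ so that each vertex sees all three labels. Let
$$\Gamma=\{g\in\mathbb Z_3^3\mid g_0+g_1+g_2=0\},\qquad q(g)=g_1-g_0.$$
The kernel of $q:\Gamma\to\mathbb Z_3$ is the diagonal $\Delta=\{(a,a,a)\mid a\in\mathbb Z_3\}$.

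**Definition 2.** Let $c$ assign an element $c_e\in\mathbb Z_3$ to each edge $e$ of $\Lambda$. The constants of $D(c)$ are partitioned into *blocks*. Each vertex $v$ of $\Lambda$ owns a block $P_v$, which is a copy of $\Gamma$, and two *synchronisers*. A synchroniser consists of five blocks $U^+,U^-,M_0,M_1,M_2$, each a copy of $\mathbb Z_3$.

There is a separate predicate for each of the following *links* between two blocks.

- **(L1)** In each synchroniser, for each sign and each $j\in\mathbb Z_3$, a link joins every $x\in U^\pm$ to $x\pm j\in M_j$.
- **(L2)** For each synchroniser of $v$ and each $j\in\mathbb Z_3$, a link joins every $g\in P_v$ to $q(g)\in M_j$.
- **(L3)** For each edge $e=uv$ with label $j$, a link joins $g\in P_u$ to $g'\in P_v$ whenever $g_j+g'_j=c_e$.

The blocks $P_v$ and $U^\pm$ owned by $v$ lie on the same side as $v$, its blocks $M_j$ lie on the opposite side, and facts are directed from left to right. We set $D_0=D(0)$ and $D_1=D(\mathbf 1_{e_0})$, where $\mathbf 1_{e_0}$ is the indicator function of a fixed edge $e_0$.

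The symmetries that hide the difference between $D_0$ and $D_1$ must fix every predicate. A gadget therefore cannot offer several alternatives, each with its own predicates, and let the symmetries exchange them. Synchronisers overcome this difficulty by using the fact that every permutation of $\mathbb Z_3$ is affine. This forces the three (L2) links of a synchroniser to occupy a whole coset of $\Delta$ in $P_v$.

Two synchronisers thus leave exactly one coset to the three (L3) links. However these links share the coset, the coordinates that they inspect sum to zero. A rainbow matching therefore yields a solution of a linear system on $\Lambda$. For $D_1$ this system is inconsistent, but the inconsistency cannot be located with few variables.

### 4.2 Rules of a Given Shape

Every shape with a large vertex cover number contains a large matching, and we can make all atoms outside that matching trivially true. This gives a tight bound for each individual rule.

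**Theorem 3.** *Each self-join-free pattern rule $r$ satisfies*
$$\frac{\tau(r)}{3120}<\mathrm{ord}(r)\le\mathrm{mord}(r)\le\tau(r)+1.$$

Theorem 2 also explains why the rules of Tena Cucala et al. (2023) have inequalities only between siblings. Consider the tree-shaped body
$$\bigwedge_{i\le t}\big(E(z,x_i)\wedge R_i(x_i,y_i)\big)\wedge\bigwedge_{i<j}x_i\not\approx x_j.$$
By Hall's theorem and Lemma 2, order two suffices for it. Now add the inequalities $y_i\not\approx y_j$ between cousins, and let $E$ hold everywhere in $D_0$ and $D_1$. Since both datasets are bipartite, the body now asks for a rainbow matching, so it needs order $\Omega(t)$.

### 4.3 Exact Matching

An instance of *exact matching* is a graph with red and blue edges and a number $T$. The question is whether some perfect matching has exactly $T$ red edges.

**Theorem 4.** *For infinitely many $n$, there are a number $T$ and red–blue bipartite graphs $J_0$ and $J_1$, with $n$ vertices and maximum degree 15, such that $J_0\equiv_kJ_1$ for $k=\Omega(\log n)$, and $J_0$ has a perfect matching with exactly $T$ red edges while $J_1$ has none. Consequently, exact matching is not definable in FPC.*

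Because the symmetries in Theorem 2 fix the predicates, we may give each predicate its own weight. With powers of two as weights, a single equation says that a perfect matching is a rainbow matching. Weights are then written in unary by subdividing edges, as in Papadimitriou and Yannakakis (1982).

Properties decided by polynomial-size symmetric threshold circuits or symmetric linear programs are invariant under $\equiv_k$ for some $k$ (Atserias, Dawar, and Ochremiak 2021). Hence neither model decides exact matching. We also obtain a version of Theorem 3 over a fixed signature.

**Corollary 1.** *Let $\mathcal S$ be any class of graphs, and let $\mathcal R$ consist of all pattern rules over three binary predicates whose shape is in $\mathcal S$. The following are equivalent: $\mathrm{ord}$ is bounded on $\mathcal R$; $\mathrm{mord}$ is bounded on $\mathcal R$; and $\mathcal S$ has bounded vertex cover number.*

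## 5 Limiting the Signature to One Edge Predicate

So far, negative weights have saved at most a constant factor. On uncoloured graphs they save much more. Let $tK_2$ be the matching with $t$ edges.

**Theorem 5.** *For each $t\ge1$, we have $\mathrm{mord}(tK_2)=t+1$.*

Intuitively, a monotonic GNN cannot notice that the same few vertices are being offered as partners to all others. In contrast, negative weights allow a fixed order to handle all matchings, and somewhat more.

**Definition 3.** A graph $H$ is *$c$-tame* if it has a set $X$ of at most $c$ vertices such that

- each component of $H-X$ is a single vertex or a single edge, and
- each edge component is joined to $X$ by at most one edge, and all these joining edges end in the same vertex of $X$.

**Theorem 6.** *There is a constant $k_0$ such that, for each $c$-tame graph $H$, containing $H$ is definable in $C^{c+k_0}$. In particular, $\mathrm{ord}(H)\le c+k_0$, and $\mathrm{ord}(tK_2)\le k_0$ for all $t$.*

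The proof shrinks the input to a definable part of bounded size and then applies the theorem of Anderson, Dawar, and Holm (2015). Shrinking is needed because a GNN has a fixed number of layers.

Three families of graphs show that nothing more is possible:

- $tP_3$ consists of $t$ disjoint three-vertex paths;
- the *windmill* $F_t$ consists of $t$ triangles that share one vertex; and
- $2S_t$ consists of two disjoint *spiders*, each a centre with $t$ legs of length two.

**Theorem 7.** *Let $\mathcal H$ be a class of graphs closed under taking subgraphs.*

1. *$\mathrm{mord}$ is bounded on $\mathcal H$ if and only if $tK_2\notin\mathcal H$ for some $t$.*
2. *The following are equivalent:*
   - *(a) $\mathrm{ord}$ is bounded on $\mathcal H$;*
   - *(b) for some $k$, containing $H$ is invariant under $\equiv_k$ for every $H\in\mathcal H$;*
   - *(c) for some $t$, none of $tP_3$, $F_t$, and $2S_t$ is in $\mathcal H$;*
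   - *(d) for some $c$, all graphs in $\mathcal H$ are $c$-tame.*

One spider demands that *at least* a given number of matching edges meet a certain set. This is an optimisation problem, which FPC can solve. A second spider, or the triangles of a windmill, can impose an opposing demand. The two inequalities then form an equation, and we arrive at exact matching.

## 6 Conclusion

We have determined, up to a constant factor, the order needed to express each self-join-free rule with distinct variables, and we have shown that monotonic max-sum GNNs attain it. The underlying construction places exact matching outside FPC. For uncoloured patterns it yields a dichotomy over subgraph-closed classes, where monotonic and arbitrary GNNs have different boundaries.

Three questions remain open. First, our dichotomy does not give the order of each individual uncoloured pattern. Second, we do not know whether the logarithmic bound for exact matching is tight. Third, we have not classified rules with arbitrary sets of inequalities.

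## A Proofs for Section 3

**Proof of Lemma 1.** Let $\mathcal W$ be the given family. Call $k$-tuples $\bar a$ and $\bar b$ *partners* if $\bar a\mapsto\bar b$ is a map in $\mathcal W$. Every $\bar a$ has a partner, obtained by at most $k$ extension steps. In the case of $\equiv_k$, so does every $\bar b$.

Take partners $\bar a,\bar b$ and a position $i$, and restrict the map to the other positions. The corresponding $f$ sends the $i$-successors of $\bar a$ injectively to partners among the $i$-successors of $\bar b$. In the case of $\equiv_k$ this is a bijection, so by induction partners have equal vectors in every layer.

In the case of $\preceq_k$, the initial vector of $\bar a$ is componentwise at most that of $\bar b$. A monotonic layer preserves this inequality: all features are nonnegative, and $\text{max-}n\text{-sum}$ does not decrease when members increase or nonnegative members are added. Both claims follow. ∎

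**Proof of Lemma 2.** Let $\sigma_0(z)=\min(\max(z,0),1)+\max(z-2,0)$. This function is nondecreasing and has range $\mathbb R_{\ge0}$. It vanishes for $z\le0$, and $\sigma_0(1)=\sigma_0(2)=1$.

We compute the truth values of the subformulas one per layer, copying earlier Boolean features unchanged. Given truth values $u$ and $w$, conjunction is $\sigma_0(u+w-1)$, disjunction is $\sigma_0(u+w)$, and negation is $\sigma_0(1-u)$. The formula $\exists^{\ge n}x_i\,\psi$ has value $\sigma_0(s-n+1)$, where $s$ is the $\text{max-}n\text{-sum}$ of the values of $\psi$ at the $i$-successors. We classify with threshold $1$. Only negation uses a negative matrix entry. ∎

**Proof of Theorem 1.** Let the variables $\bar x$ form a minimum vertex cover, and let $Y$ be the set of the other variables. Let $\varphi(\bar x)$ be the conjunction of all body literals over $\bar x$. For $y\in Y$, let $\psi_y(\bar x,z)$ be the conjunction of all atoms containing $y$, with $z$ in place of $y$, and of $z\not\approx x$ for each $x$ in $\bar x$.

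No atom contains two variables of $Y$. By Hall's theorem, $r$ therefore fires exactly when
$$\exists\bar x\Big(\varphi(\bar x)\wedge\bigwedge_{\emptyset\ne S\subseteq Y}\exists^{\ge|S|}z\bigvee_{y\in S}\psi_y(\bar x,z)\Big)$$
holds. This is a positive sentence with $\tau(r)+1$ variables, so Lemma 2 applies. ∎

## B Proofs for Section 4

Marcus, Spielman, and Srivastava (2015) obtain, by repeated 2-lifts of $K_{3,3}$, a cubic bipartite graph $\Lambda$ on $m=6\cdot2^i$ vertices whose second largest eigenvalue is at most $2\sqrt2$. By the spectral bound on edge expansion, each set $A$ of at most $m/2$ vertices has at least $\frac{3-2\sqrt2}{2}|A|\ge0.08|A|$ outgoing edges.

For every set $S$ of at most $m/40$ vertices, $\Lambda-S$ has a component with more than $m/2$ vertices. Otherwise the components would send at least $0.08\cdot\frac{39}{40}m>\frac3{40}m\ge3|S|$ edges to $S$, which is impossible. We call this unique component *large*.

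**Lemma B.1.** *If $D(c)$ has a rainbow matching, then $\sum_ec_e=0$. Moreover, $D(0)$ has a rainbow matching.*

*Proof.* Each three-element block takes part in three links, and each $P_v$ takes part in nine. A rainbow matching therefore uses each constant exactly once.

Consider a synchroniser. Let $x_j^\pm$ be the element of $U^\pm$ used by its link to $M_j$. The map $j\mapsto x_j^\pm$ is a permutation of $\mathbb Z_3$, so $x_j^\pm=\alpha^\pm j+\beta^\pm$ with $\alpha^\pm\in\{1,2\}$. The two (L1) links at $M_j$ thus occupy the elements
$$(\alpha^++1)j+\beta^+\qquad\text{and}\qquad(\alpha^--1)j+\beta^-.$$
These differ for every $j$, so the two slopes are equal. The first slope is in $\{2,0\}$ and the second is in $\{0,1\}$, so both are $0$.

Hence the element of $M_j$ left for the (L2) link does not depend on $j$. The three (L2) links thus use three distinct elements of $P_v$ with the same value of $q$, which form a coset of $\Delta$.

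The two synchronisers of $v$ use two cosets, so the (L3) links use the third one, say $g+\Delta$. The link with label $j$ uses an element $g+(a_j,a_j,a_j)$, where $\{a_0,a_1,a_2\}=\math b Z_3$. The $j$-th coordinate of this element is $z_{v,j}=g_j+a_j$, and
$$\sum_jz_{v,j}=\sum_jg_j+(0+1+2)=0.$$
For each edge $e=uv$ with label $j$, we have $z_{u,j}+z_{v,j}=c_e$. Summing over all edges gives $\sum_ec_e=0$.

Now let $c=0$. In each $P_v$, give the (L3) link with label $j$ the element $(0,2,1)+(j,j,j)$. Its $j$-th coordinate is $0$, so this selects a fact of each (L3) link. These three elements form the coset $q=2$.

Assign the cosets $q=0$ and $q=1$ to the two synchronisers. For the synchroniser assigned $q=z$, give its three (L2) links the three elements of that coset; they then occupy $z$ in each $M_j$. Let $\beta^+$ and $\beta^-$ be the two elements of $\mathbb Z_3$ other than $z$, and set $x_j^\pm=\beta^\pm\mp j$. The (L1) links then cover $U^+$ and $U^-$, and they occupy $\beta^+$ and $\beta^-$ in each $M_j$. This is a rainbow matching. ∎

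**Lemma B.2.** *We have $D_0\equiv_kD_1$ for $k=\lfloor m/40\rfloor$.*

*Proof.* A *shift* $h$ assigns an element $h^v\in\Gamma$ to each vertex $v$ of $\Lambda$. It induces a bijection $\pi_h:D_0\to D_1$, which adds $h^v$ to the elements of $P_v$ and adds $q(h^v)$ to the elements of the other blocks owned by $v$.

The map $\pi_h$ preserves and reflects all (L1) and (L2) facts. For an edge $e=uv$ with label $j$, let $\partial h(e)=h^u_j+h^v_j$. Then $\pi_h$ preserves and reflects the (L3) facts of $e$ whenever $\partial h(e)=\mathbf 1_{e_0}(e)$.

We say that $h$ has *defect* $e$ if $\mathbf 1_{e_0}-\partial h=\mathbf 1_e$. In that case $\pi_h$ respects every link except the link of $e$. The zero shift has defect $e_0$.

Defects can be moved. Suppose that $h$ has defect $e$, and that $e$ and another edge $e'$ meet at $v$ and have labels $j$ and $j'$. Add to $h^v$ the element of $\Gamma$ with $1$ in position $j$ and $-1$ in position $j'$. This adds $\mathbf 1_e-\mathbf 1_{e'}$ to $\partial h$, so the new shift has defect $e'$. Consequently, a defect inside a component of $\Lambda-S$ can be moved to any edge of that component without changing the shift on $S$.

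Let $\mathcal W$ contain the restriction of $\pi_h$ to a set $A$ of at most $k$ constants whenever $h$ has a defect inside the large component of $\Lambda-S$, where $S$ is the set of owners of $A$. Such a map is a partial isomorphism, because neither end of the defect is in $S$. The family is nonempty. It is closed under restriction, because the large component can only grow when $S$ shrinks.

Now take such $h$, $A$, and $S$ with $|A|<k$. For each vertex $z$ of $\Lambda$, the large component of $\Lambda-(S\cup\{z\})$ has an edge and is contained in the large component of $\Lambda-S$. So there is a shift $h_z$ that agrees with $h$ on $S$ and has its defect in the former component.

Let $f$ act as $\pi_{h_z}$ on the constants owned by $z$. Then $f$ is a bijection. For a constant $a$ owned by $z$, extending $\pi_h|_A$ by $a\mapsto f(a)$ gives the restriction of $\pi_{h_z}$ to $A\cup\{a\}$, which is in $\mathcal W$. ∎

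**Proof of Theorem 2.** Each vertex of $\Lambda$ owns $39$ constants and $18$ links of types (L1) and (L2), and there are $3m/2$ links of type (L3). So there are $t=39m/2=117\cdot2^i$ predicates and $2t$ constants, and $m/40=t/780$. Items 1 and 2 follow from Lemmas B.1 and B.2.

Each link joins blocks on opposite sides. Links of the three types have $3$, $9$, and $27$ facts, respectively, regardless of $c$. Elements of $U^\pm$, $M_j$, and $P_v$ occur in $3$, $5$, and $15$ facts, respectively. This gives item 3. ∎

We use the following observation twice. The relation $\equiv_k$ is preserved if we add the same fresh constants to both datasets and interpret new predicates by all possible tuples. Indeed, it suffices to extend all maps by the identity on the fresh constants.

**Proof of Theorem 3.** By Theorem 1, only the first inequality needs proof. The rule has $\nu\ge\tau(r)/2$ binary atoms on $2\nu$ distinct variables. If $\nu<117$, the claim follows from $\mathrm{ord}(r)\ge1$.

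Otherwise, choose $t=117\cdot2^i$ with $\nu/2<t\le\nu$, and identify the predicates of $t$ of these atoms with those of Theorem 2. They occur nowhere else in $r$. Extend $D_0$ and $D_1$ with one fresh constant for each remaining variable, and interpret all other predicates by all possible tuples.

The rule fires on such an extension exactly when the original dataset has a rainbow matching. Lemma 1 now gives $\mathrm{ord}(r)>t/780>\tau(r)/3120$. ∎

A *local replacement* turns a dataset over binary predicates into a graph, possibly with coloured edges. The vertices are:

- the constants of the dataset;
- the vertices of a fixed extra graph; and
- for each fact $R(a,b)$, a fresh copy of a gadget.

The gadget, and the way it is attached to $a$, to $b$, and to the extra graph, depend only on $R$.

**Lemma B.3.** *If $D\equiv_{2k}D'$, then each local replacement produces $\equiv_k$-equivalent graphs from $D$ and $D'$.*

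*Proof.* Name a constant $a$ by the pair $(a,a)$. Name a gadget vertex of $R(a,b)$ by $(a,b)$, tagged with $R$ and its position in the gadget. Equality, adjacency, and edge colours are determined by the tags and by the equalities between the constants in the names.

Hence each $p\in\mathcal W$ induces a partial isomorphism on the vertices named within its domain, together with the extra vertices, which it fixes. Take as the new family all restrictions of such maps to at most $k$ vertices.

A restriction to fewer than $k$ vertices is induced by some $p$ with $|p|\le2k-2$. Two successive extension steps give a bijection $(a,b)\mapsto(a',b')$ on pairs such that $p\cup\{a\mapsto a',b\mapsto b'\}\in\mathcal W$. This bijection preserves and reflects equality and facts, so it induces the required bijection on vertices. ∎

**Proof of Theorem 4.** Number the predicates of Theorem 2 as $R_0,\dots,R_{t-1}$, and give each $R_s$-fact weight $2^s$. Let $T=2^t-1$.

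Obtain $J_0$ and $J_1$ from $D_0$ and $D_1$ by replacing each fact of weight $w$ with a path whose vertices are numbered $0,\dots,8w+1$ and whose ends are the arguments of the fact. An edge is red if it joins positions congruent to $2$ and $3$ modulo $8$, and it is blue otherwise.

The paths have odd length, so the graphs are bipartite. They have maximum degree $15$ and $n=O(2^t)$ vertices. By Lemma B.3, $J_0\equiv_kJ_1$ for $k=\lfloor t/1560\rfloor=\Omega(\log n)$.

On the path of a fact of weight $w$, a perfect matching has two options:

- it uses $\{0,1\},\{2,3\},\dots,\{8w,8w+1\}$, which covers both arguments and includes $w$ red edges; or
- it uses $\{1,2\},\dots,\{8w-1,8w\}$, which covers neither argument and includes no red edge.

In the first case we call the fact *selected*. Perfect matchings thus correspond to sets of $t$ disjoint facts, and the number of red edges is the total weight of the selected facts.

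A sum of $t$ powers of two equals $2^t-1$ only if each of $2^0,\dots,2^{t-1}$ occurs once. Otherwise, repeatedly merging equal summands would write $2^t-1$ in binary with fewer than $t$ ones. So perfect matchings with exactly $T$ red edges correspond to rainbow matchings, and Theorem 2 completes the proof. ∎

**Proof of Corollary 1.** By Theorem 1, it suffices to show that $\mathrm{ord}$ is unbounded when the graphs in $\mathcal S$ contain arbitrarily large matchings.

Given $J_0$, $J_1$, and $T$, take a graph in $\mathcal S$ with a matching of $n/2$ edges. Use the red predicate on $T$ of these edges, the blue predicate on the rest of them, and the third predicate on all other edges of the graph. Extend $J_0$ and $J_1$ with one fresh constant for each remaining variable, and let the third predicate hold everywhere. The rule fires on the first extension only, so Lemma 1 applies. ∎

## C Proofs for Section 5

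**Proof of Theorem 5.** The upper bound is Theorem 1. For the lower bound, let $1\le k\le t$. Let $G$ be obtained from $tK_2$ by deleting all edges and adding $k-1$ *hubs*, each adjacent to all other vertices. Every edge of $G$ meets a hub, so $G$ does not contain $tK_2$. By Lemma 1, it suffices to show $tK_2\preceq_kG$.

Let $\mathcal W$ consist of the injective maps on at most $k$ vertices that send each vertex either to itself or to a hub, and that never fix both ends of an edge. These maps preserve edges, and the family is closed under restriction.

Given $p\in\mathcal W$ with $|p|<k$, extend it to an injection $f$ as follows. Each vertex outside the domain whose neighbour is fixed by $p$ is sent to a new hub. Every other vertex outside the domain is sent to itself. In total at most $|p|\le k-1$ hubs are used, and $p\cup\{a\mapsto f(a)\}\in\mathcal W$ for all $a$. ∎

Anderson, Dawar, and Holm (2015) prove that linear optimisation over the matching polytope of a graph is definable in FPC, by defining a separation oracle and reducing optimisation to separation. Suppose that the edges of an $n$-vertex graph are split into $E_0$ and $E_1$, with weights $n$ and $n+1$, respectively. The optimum then determines the size of a maximum matching and the largest number of $E_1$-edges in such a matching. We use the following consequence.

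**Fact C.1.** *There is $k_0\ge2$ such that, for each $a$, the existence of a perfect matching with at least $a$ edges in $E_1$ is invariant under $\equiv_{k_0}$.*

**Proof of Theorem 6.** We may assume that $H$ has $h\ge2$ vertices. Let $X$ witness tameness, and let $x_0$ be the common end of the joining edges. Suppose that $a$ edge components are joined to $x_0$ and that $b$ are not.

Our sentence existentially quantifies an injective, edge-preserving image $\bar x$ of $H[X]$ in the input graph $G$. It remains to express, with $k_0$ further variables, that $\bar x$ extends to a copy of $H$.

Let $E_1$ be the set of edges of $G-\bar x$ that meet the neighbourhood of the image of $x_0$; if $a=0$, let $E_1=\emptyset$. Let $E_0$ be the set of the other edges of $G-\bar x$. For each single-vertex component $u$ of $H-X$, let the *list* $L_u$ contain the vertices of $G-\bar x$ that are adjacent to the images of all neighbours of $u$.

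A *solution* consists of $a+b$ disjoint edges, at least $a$ of them in $E_1$, together with distinct representatives of the lists that avoid these edges. The tuple $\bar x$ extends exactly when a solution exists, and a solution occupies at most $h$ vertices.

*Step 1: bounding the degrees.* We adapt the high-degree rule of Buss and Goldsmith (1993). For $i\in\{0,1\}$, let $Z_i$ be the set of vertices incident with at least $h$ edges of $E_i$. Delete all $E_i$-edges that meet $Z_i$. Then join each vertex of $Z_i$ by an $E_i$-edge to a new pendant vertex that is in no list.

This preserves solvability. A deleted edge of a solution can be replaced with a pendant edge at one of its ends. Conversely, pendant edges can be replaced one at a time, because each vertex of $Z_i$ originally has at least $h$ neighbours in $E_i$, of which at most $h-1$ are occupied. Every vertex now meets fewer than $h$ edges of each kind.

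*Step 2: bounding the size.* Let $K_i$ be the set of original vertices that now meet an $E_i$-edge. Suppose that $|K_i|>h^2$. A set of at most $h$ vertices, together with its $E_i$-neighbours, has at most $h^2$ elements, so some $E_i$-edge avoids the set. Hence any missing $E_i$-edges can be added to a partial solution greedily.

We can therefore simplify the problem as follows, again preserving solvability.

- If $|K_1|>h^2$, we discard all edges and set $a=b=0$.
- If $|K_1|\le h^2<|K_0|$, we discard $E_0$ and set $b=0$.

Pendant vertices are discarded together with their edges. Afterwards, the set $K$ of original vertices that meet an edge has at most $2h^2$ elements.

*Step 3: definability.* Let $\mathcal K$ be the structure on $K$ given by the remaining edges, the lists, and the sets $Z_i$ for the edge kinds that were retained. For each set of lists, record the number of original vertices outside $K$ that belong to exactly these lists, truncated at $h$. Solvability depends only on the case that occurred in Step 2, on these numbers, and on $\mathcal K$.

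We claim that only the $\equiv_{k_0}$-class of $\mathcal K$ matters. Add to $\mathcal K$ the pendant vertices and the recorded numbers of isolated vertices, giving $N$ vertices in total. Let $\lambda$ be the number of lists. If $N<2(a+b)+\lambda$, there is no solution. Otherwise, use $E_0$-edges to attach

- one new vertex per list, adjacent to the members of that list, and
- $N-2(a+b)-\lambda$ further new vertices, each adjacent to the first $N$ vertices.

A solution exists exactly when the resulting graph has a perfect matching with at least $a$ edges in $E_1$. The construction preserves $\equiv_{k_0}$, since each added vertex is either fixed or tied to a single element of $K$, and all attachments are determined by unary predicates. The claim thus follows from Fact C.1.

There are finitely many structures of size at most $2h^2$, and each $\equiv_{k_0}$-class among them is separated from the others by a $C^{k_0}$ sentence. The set $K$, the relations of $\mathcal K$, the cases of Step 2, and the recorded numbers are all definable from $\bar x$ with two further variables. We substitute these definitions, relativise the separating sentences to $K$, and take the disjunction over the finitely many solvable combinations, including those with $K=\emptyset$. This gives the required $C^{c+k_0}$ sentence, and Lemma 2 gives the GNN. ∎

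**Lemma C.2.** *For each $k$ and each of the families $(tP_3)_t$, $(F_t)_t$, and $(2S_t)_t$, there are a subgraph $H$ of a member of the family and graphs $G_0\equiv_kG_1$ such that $G_0$ contains $H$ and $G_1$ does not.*

*Proof.* In each case, $G_0$ and $G_1$ are obtained by a local replacement from sufficiently large datasets of Theorem 2, so Lemma B.3 gives their equivalence. We show that $G_i$ contains $H$ exactly when $D_i$ has a rainbow matching.

*Paths.* We use the classical gadget for partitioning into three-vertex paths (Garey and Johnson 1979). Add one extra vertex for each predicate. A fact $R(a,b)$ has three *terminals*: $a$, $b$, and the vertex of $R$. For each terminal, the gadget of the fact has a *middle* vertex adjacent to that terminal, to a new leaf, and to a new *spine* vertex. The three spine vertices form a path. Let $H$ be the disjoint union of three-vertex paths with as many vertices as $G_i$.

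In a partition of $G_i$ into three-vertex paths, each leaf lies on a path centred at its middle vertex and ending in the terminal or in the spine vertex. Spine vertices not covered in this way can only be covered by the whole spine. So each gadget covers either all three of its terminals or none of them, and both options are available. Terminals are adjacent only to middle vertices. The partitions therefore correspond to rainbow matchings.

*Common setup for the other two families.* Take the graphs $J_i$ and the number $T$ from the proof of Theorem 4, and forget the edge colours. Let $W$ be the total weight of all facts. It is the same in both datasets, and $W\ge T>15$.

Let $A$ be the set of inner path vertices at positions $2$ or $3$ modulo $8$, and let $B$ be the set of those at positions $5$ or $6$ modulo $8$. Then $|A|=|B|=2W$, and no edge meets both sets. By inspecting the two options on each path, a perfect matching of $J_i$ whose selected facts have total weight $S$ has

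- $S$ edges inside $A$,
- $2W-S$ edges that meet $A$, and
- $W+S$ edges that meet $B$.

It has $n/2\ge4W$ edges in total. Recall that $S=T$ is possible exactly when $D_i$ has a rainbow matching.

*Windmills.* Let $G_i$ be $J_i$ with an extra vertex $z$ adjacent to $A$. Let $H$ consist of $n/2$ disjoint edges and a centre. The centre is adjacent to both ends of $T$ of these edges, and to one end of each of $2(W-T)$ others. Then $H$ is a subgraph of $F_{n/2}$.

The centre has degree $2W>15$, so an embedding must send it to $z$. The disjoint edges then form a perfect matching of $J_i$. Such a matching gives a copy of $H$ exactly when
$$S\ge T\qquad\text{and}\qquad2W-S\ge T+2(W-T),$$
that is, exactly when $S=T$.

*Two spiders.* Let $G_i$ be $J_i$ with an extra vertex $z$ adjacent to $A$, an extra vertex $z'$ adjacent to $B$, and $2W$ new legs of length two at $z$. Let $H$ consist of a spider with $4W-T$ legs, a spider with $W+T$ legs, and $n/2-3W$ isolated edges. Then $H$ is a subgraph of $2S_t$ for large $t$, and it has as many vertices as $G_i$.

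Only $z$ and $z'$ have degree above $15$, and $z'$ has degree $2W<4W-T$. An embedding must therefore send the first centre to $z$ and the second to $z'$. The rest of $H$ is a matching that covers all other vertices. Its image consists of the outer edges of the new legs and a perfect matching of $J_i$.

Since no edge meets both $A$ and $B$, such a matching gives a copy of $H$ exactly when
$$2W+(2W-S)\ge4W-T\qquad\text{and}\qquad W+S\ge W+T,$$
that is, exactly when $S=T$. ∎

**Proof of Theorem 7.** For item 1, if $tK_2\notin\mathcal H$, then all graphs in $\mathcal H$ have vertex cover number below $2t$, and Theorem 1 applies. The converse follows from Theorem 5.

For item 2, Lemma 1 shows that (a) implies (b), and Theorem 6 shows that (d) implies (a).

Suppose that (c) fails. Each of the three families is increasing, and $\mathcal H$ is closed under subgraphs, so $\mathcal H$ contains one of the families entirely. By Lemma C.2, (b) then fails.

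It remains to show that (c) implies (d). Let $H\in\mathcal H$, and let $X_0$ be the vertex set of a maximal collection of disjoint three-vertex paths in $H$. Then $|X_0|<3t$, and the edges of $H-X_0$ form a matching $M$. If $X_0=\emptyset$, then $H$ is $0$-tame, so assume otherwise.

For $x\in X_0$, let $M_x$ be the set of edges of $M$ with an end adjacent to $x$. If two different vertices $x$ satisfied $|M_x|\ge2t$, we could choose $t$ edges for each of them disjointly, and $H$ would contain $2S_t$. Hence there is $x_0\in X_0$ such that $|M_x|<2t$ for all $x\ne x_0$. Moreover, fewer than $t$ edges of $M$ have both ends adjacent to $x_0$, because $H$ does not contain $F_t$.

Add to $X_0$ the ends of these edges and of all edges in the sets $M_x$ with $x\ne x_0$. The resulting set has at most $3t+2(t+3t\cdot2t)=12t^2+5t$ vertices, and it shows that $H$ is $(12t^2+5t)$-tame. ∎
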